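# How Much Can Additional Data Degrade Bayesian Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian clustering can use an additional data set through a joint model, at the price of $d_3$ private parameters that describe only the additional data. Yamazaki (2017) posed this as a trade-off between data and complexity and derived the asymptotic error for regular models. We determine how large the price can be when the clustering model is regular and the model of the additional data is correctly specified and analytic, with arbitrary singularities. If the true private parameter is unique and interior, the worst-case factor by which the error grows is exactly $\max\{1,d_3/2\}$. Thus two private parameters never increase the leading term of the error, while three can. On the boundary of the parameter set the exact factor is $d_3$. Without uniqueness, one private parameter can do harm, but the worst-case factors increase by at most one, whatever the number of shared parameters. This last bound rests on a lower bound for the risk of Bayes estimators whose prior is a mixture of flat priors on affine subspaces.

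## 1 Introduction

Cluster analysis with a mixture model is an estimation of latent variables: the positions of the data are observed, and their labels are not. When a second data set is available, as in semi-supervised learning and transfer learning, the Bayes method can use it through a joint model. The joint model has $d_2$ shared parameters, about which the second set is informative, and $d_3$ private parameters, which are needed only to describe the second set.

Yamazaki (2014) measured the accuracy of clustering by the Kullback-Leibler divergence between the true and the estimated distributions of the labels. Yamazaki (2017) asked when the benefit of additional data outweighs the cost of the private parameters. He derived the asymptotic difference of the errors for positive definite Fisher information matrices, and stated that its sign decides between improvement and degradation.

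That formula shows only one side of the trade-off, because its sign always turns out to favor the additional data. The cost of complexity must therefore be sought where regularity fails. This happens when the model of the additional data allows for an effect that is in fact absent, such as an extra source of noise or a redundant component.

In the present paper, we keep the clustering model regular and remove every condition on the Fisher information of the additional model. We obtain three results.

1. If the true private parameter is unique, the change in the error is a penalty minus the gain found by Yamazaki. We give the exact range of the penalty (Theorem 10).
2. For every clustering model, we construct additional data that attain the largest penalty (Theorem 11). The worst-case ratio of the errors is $\max\{1,d_3/2\}$ at interior points and $d_3$ at boundary points (Corollary 12).
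3. If the true private parameters form an arbitrary analytic set, the ratio is at most $1+d_3/2$ and $1+d_3$, respectively (Theorem 9).

The third result is the most difficult. A scaling argument gives only $d_2+d_3/2$ in the interior case. To remove $d_2$, we prove that a Bayes estimator of a normal mean has risk at least $j$ whenever its prior is a mixture of Lebesgue measures on $j$-dimensional affine subspaces (Lemma 14).

Section 2 reviews Bayesian clustering. Section 3 defines the additional model and derives the limit of the error. Section 4 states and proves the bounds. Sections 5 and 6 contain a discussion and the conclusion.

## 2 Bayesian Clustering

Let $p(x,y|w)$ be a mixture model with position $x$ and label $y\in\{1,\dots,K\}$, and let $p(x|w)=\sum_y p(x,y|w)$. A typical form is $p(x,y|w)=a_yf(x|b_y)$, where some of the $a_y$ and $b_y$ may be known. The parameter lies in a compact convex set $W\subset\mathbb R^d$. The pairs $(X^n,Y^n)$ are drawn independently from $q(x,y)=p(x,y|w^*)$, where $w^*$ is an interior point of $W$.

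For a positive continuous prior $\varphi$, the Bayesian clustering and its error are

$$p(Y^n|X^n)=\frac{\int\prod_i p(x_i,y_i|w)\varphi(w)dw}{\int\prod_i p(x_i|w)\varphi(w)dw},\qquad D(n)=\frac1nE\Big[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\Big].$$

Let $I_{XY}$ and $I_X$ be the Fisher information matrices of $p(x,y|w)$ and $p(x|w)$ at $w^*$. The score of $x$ is the conditional expectation of the score of $(x,y)$, so $I_X\preceq I_{XY}$. We assume that the clustering model is regular.

**(A1)** The matrix $I_X$ is positive definite, and $w^*$ is the only point of $W$ with $p(x|w)=q(x)$.

In particular, $W$ fixes the order of the labels. Under (A1) and a smoothness condition such as (A2) below, the error is known.

**Theorem 1 (Yamazaki, 2014).** *The sequence $nD(n)$ converges to $D_0=\frac12\ln\det(I_{XY}I_X^{-1})$.*

## 3 Formal Definition of the Additional Model

In this section, we define the joint model and a measure of its complexity. We then give two examples and derive the limit of the error.

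### 3.1 Formulation of the Joint Model

Write $w=(w_1,w_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $w_2$ is the shared part and $d_2\ge1$. The private parameter $c$ lies in a compact convex polytope $C\subset\mathbb R^{d_3}$ with nonempty interior. The additional model is $p_a(z|w_2,c)$, with $z$ in a Euclidean space.

For a fixed $\alpha>0$, the additional data $\mathcal D=\{z_1,\dots,z_{\alpha n}\}$ are drawn from $q_a(z)=p_a(z|w_2^*,c^*)$, independently of each other and of $(X^n,Y^n)$. Let $u=(w,c)$, and let $\varphi(u)$ be a positive continuous prior on $W\times C$. We define

$$p(Y^n|X^n,\mathcal D)=\frac{\int\prod_ip(x_i,y_i|w)\prod_jp_a(z_j|w_2,c)\varphi(u)du}{\int\prod_ip(x_i|w)\prod_jp_a(z_j|w_2,c)\varphi(u)du},$$

$$D_a(n)=\frac1nE\Big[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n,\mathcal D)}\Big].$$

We assume (A1) and the following condition throughout.

**(A2)** In each model the densities have a common support. The ratios $p(x,y|w)/q(x,y)$ and $p_a(z|w_2,c)/q_a(z)$ extend to analytic functions on a neighborhood of the parameter set, with values in $L^4(q)$ and $L^4(q_a)$. Their reciprocals are bounded in $L^4$ on the parameter set.

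By conditional expectation and Jensen's inequality, $p(x|w)/q(x)$ has the same properties. Condition (A2) holds, for example, for Gaussian location models and their mixtures, provided that the mixing ratios of the labeled models are bounded away from zero.

Let $\tilde K$ and $\tilde L$ be the $w_2$-blocks of $I_{XY}^{-1}$ and $I_X^{-1}$. Then $\tilde K\preceq\tilde L$. Put

$$\rho=\max_{g\ne0}\frac{g\cdot\tilde Lg}{g\cdot\tilde Kg}.$$

All eigenvalues of $I_{XY}I_X^{-1}$ are at least one, and the largest is at least $\rho$. Therefore

$$0\le\tfrac12\ln\rho\le D_0.\tag{1}$$

The second inequality is an equality when $d=1$.

### 3.2 Complexity of the Private Parameter

Let $H$ be the Hilbert space of mean-zero functions in $L^2(q_a)$, and define

$$r(w_2,c)=\frac{p_a(\cdot|w_2,c)}{q_a}-1\in H,\qquad r_0(c)=r(w_2^*,c),\qquad C_0=\{c\in C:r_0(c)=0\}.$$

The *real log canonical threshold* $\lambda$ and its multiplicity $m$ (Watanabe, 2009) are determined by

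$$\mathrm{vol}\{c\in C:\|r_0(c)\|\le\epsilon\}\asymp\epsilon^{2\lambda}(\ln1/\epsilon)^{m-1}\qquad(\epsilon\to0).\tag{2}$$

If $r_0\equiv0$, then $\lambda=0$ and $m=1$.

**Definition 2 (Singular complexity).** The additional model is *identifiable* if $C_0=\{c^*\}$. It is *interior* if $C_0$ lies in the interior of $C$. For an interior model, let $k$ be the minimum over $C_0$ of the rank of $\partial_cr_0$, which is the rank of the Fisher information matrix of $c$. For other models, let $k=0$. The *singular complexity* is
$$\kappa=2\lambda-k.$$

**Lemma 3.** *We always have $0\le\kappa\le d_3$. For an interior model, $\kappa\le(d_3-k)/2$. If, in addition, the rank of $\partial_cr_0$ is constant near $C_0$, then $\kappa=0$.*

**Proof of Lemma 3:** The ball of radius $\epsilon$ around $c^*$ meets $C$ in a set with volume of order $\epsilon^{d_3}$, on which $\|r_0\|=O(\epsilon)$. Hence $2\lambda\le d_3$.

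Suppose that the model is interior. Near any point of $C_0$, there are centered local coordinates $(c',c'')$ in which $c'$ consists of $k$ linear functionals of $r_0$. The volume in (2) is therefore $O(\epsilon^k)$, so $2\lambda\ge k$.

At a point where the rank equals $k$, we have $\partial_{c''}r_0=0$. Thus $\|r_0\|=O(\epsilon)$ for $|c'|\le\epsilon$ and $|c''|\le\sqrt\epsilon$, which gives $2\lambda\le k+(d_3-k)/2$. If the rank is constant, $r_0$ does not depend on $c''$, and $2\lambda=k$. **(End of Proof)**

### 3.3 Two Examples

**Example 4 (One-sided drift).** Let $p_0(z|w_2)$ satisfy (A2) on a slightly enlarged parameter set, and let its Fisher information matrix at $w_2^*$ be $A\neq0$. For instance, it may describe labeled data from the mixture itself. The additional model allows a drift along a vector $e$ with $Ae\ne0$:
$$p_a(z|w_2,c)=p_0(z|w_2+\tau(c)e).$$
There is in fact no drift, so $c^*=0$. For $d_3\ge1$ and a small $\delta>0$, we consider two versions:

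- (a) $\tau(c)=c_1^2+\dots+c_{d_3}^2$ on $C=[-\delta,\delta]^{d_3}$;
- (b) $\tau(c)=c_1+\dots+c_{d_3}$ on $C=[0,\delta]^{d_3}$.

Version (a) arises when $w_2$ is a variance and the $c_i$ are the amplitudes of possible further sources of noise. Since $\|r_0(c)\|\asymp\tau(c)$, both versions are identifiable and have $k=0$. Version (a) is interior with $\kappa=d_3/2$, and version (b) has $\kappa=d_3$.

**Example 5 (Two true parameters).** Let $g$ attain the maximum in the definition of $\rho$. For $\beta>0$ and $C=[-1,2]$, put
$$p_a(z|w_2,c)=\mathcal N\big(z\,\big|\,c^2(1-c)^2+\beta c\,g\cdot(w_2-w_2^*),\,1\big),\qquad c^*=0.$$
This model is interior, with $d_3=1$, $C_0=\{0,1\}$ and $\kappa=1/2$.

### 3.4 Error Function with a Singular Additional Model

Let $N_n=n^\lambda(\ln n)^{1-m}$, and let $\nu_n$ be the image of the measure $N_n\varphi(w^*,c)dc$ under
$$c\mapsto(c,t)=(c,\sqrt{\alpha n}\,r_0(c)).$$
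A measure is *homogeneous of degree $\ell$* in a variable if dilating that variable by $a>0$ multiplies the measure of every set by $a^\ell$. The letter $M$ denotes constants that may change from line to line.

**Lemma 6.**

1. *The vectors $r_0(c)/\|r_0(c)\|$, $c\notin C_0$, have a compact closure $U$ in $L^4(q_a)$.*
2. *We have $\nu_n(\|t\|\le R)\le MR^{2\lambda}$ for $R\ge1$. On $C\times(\{0\}\cup\mathbb R_+U)$, the measures $\nu_n$ converge vaguely to a measure $\nu\ne0$. It is carried by $c\in C_0$ and is homogeneous of degree $2\lambda$ in $t$.*
3. *For an interior model, $\nu$ is invariant under $(c,t)\mapsto(c,t+\partial_cr_0(c)v)$ for every $v\in\mathbb R^{d_3}$.*

**Proof of Lemma 6:** If $r_0\equiv0$, then $\nu_n=\nu=\varphi(w^*,c)dc\otimes\delta_0$. Otherwise, we use two standard facts from Chapters 2 and 4 of Watanabe (2009).

The first is the resolution of singularities, applied to the product of $\|r_0\|^2$ and the affine functions defining $C$. It expresses Lebesgue measure on $C$ as a finite sum of images of measures $\chi(s)s^bds$ under analytic maps $\omega:[0,1]^{d_3}\to C$. Here $\chi\ge0$ is continuous, $\chi(0)>0$, and $\|r_0(\omega(s))\|\asymp s^\sigma$, with multi-indices $b$ and $\sigma$.

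The last relation forces every monomial in the Taylor series of $r_0\circ\omega$ to be divisible by $s^\sigma$. Hence $r_0(\omega(s))=s^\sigma a(s)$, where $a$ is continuous in $L^4$ and nowhere zero. This proves part 1.

The second fact concerns a chart with $\sigma\ne0$. Let $2\lambda'=\min_i(b_i+1)/\sigma_i$, and let $J$ be the set of minimizing indices. For continuous $f$ with compact support,
$$\frac{n^{\lambda'}}{(\ln n)^{|J|-1}}\int f(s,\sqrt n\,s^\sigma)s^bds\longrightarrow\int\!\!\int_0^\infty f(s,\tau)\tau^{2\lambda'-1}d\tau\,\mu'(ds),$$
where $\mu'$ is a finite measure whose support is the face $\{s_J=0\}$. The charts of the largest order have $(\lambda',|J|)=(\lambda,m)$, and summing over them gives $\nu$. The growth bound follows from (2). This proves part 2.

For part 3, let $f$ be a Lipschitz function on $C\times H$ with bounded support. The function $f(c,\sqrt{\alpha n}\,r_0(c))$ vanishes near the boundary of $C$ for large $n$. We may therefore substitute $c+v/\sqrt{\alpha n}$ for $c$ in $\int f\,d\nu_n$. This changes $t$ by $\partial_cr_0(c)v+o(1)$ and the prior by a factor $1+o(1)$, uniformly in $c$. Letting $n\to\infty$ proves the invariance. **(End of Proof)**

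Define the linear map $B_c=\sqrt\alpha\,\partial_{w_2}r(w_2^*,c)$ from $\mathbb R^{d_2}$ to $H$. Let $\pi$ be the image of $dh\,\nu(dc,dt)$ under
$$(h,c,t)\mapsto(h,\eta)=(h,B_ch+t)\in\mathbb R^{d_2}\times H.$$
Let $\xi$ be a standard normal vector. Let $\zeta$ be an independent measurable centered Gaussian process on $H$, whose covariance is the inner product. For a positive definite $d_2\times d_2$ matrix $I$, define

$$G(I)=-E\ln\int e^{\xi\cdot I^{1/2}h-\frac12h\cdot Ih+\zeta(\eta)-\frac12\|\eta\|^2}\pi(dh,d\eta)-\frac12\ln\det I.\tag{3}$$

**Theorem 7.** *The following limit exists and is finite:*
$$\Delta:=\lim_{n\to\infty}n\{D_a(n)-D(n)\}=G(\tilde K^{-1})-G(\tilde L^{-1}).$$

Limits of this kind go back to Watanabe (2009). We give a proof because we need convergence of the expectations under (A2).

**Proof of Theorem 7:** Let $\bullet$ stand for $X$ or $XY$. Let $1+r_\bullet(w)$ be the corresponding likelihood ratio of one initial observation, and let $L_n(u)$ be the likelihood ratio of all initial and additional data. We use the coordinates
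$$v=(h,c,t)=\big(\sqrt n(w-w^*),\,c,\,\sqrt{\alpha n}\,r_0(c)\big),\qquad|v|=|h|+\|t\|,$$
where $h=(h_1,h_2)\in\mathbb R^d$ in this proof.

Let $\mu_n$ be the image of $n^{d/2}N_n\varphi(u)du$. By Lemma 6, $\mu_n$ converges vaguely to $\mu=dh\,\nu$, and $\mu_n(|v|\le R)\le MR^{d+2\lambda}$ for $R\ge1$. With $Z_n^\bullet=\int L_nd\mu_n$, we have
$$nD_a(n)=E\ln Z_n^X-E\ln Z_n^{XY}.$$

Put $\theta_n=(\sqrt n\,r_\bullet(w),\sqrt{\alpha n}\,r(w_2,c))$. Both $r_\bullet(w)$ and $r(w_2,c)-r_0(c)$ are obtained by applying a continuous family of $L^4$-valued linear maps to $w-w^*$. Moreover, $\|r_\bullet(w)\|\ge|w-w^*|/M$ by (A1). With Lemma 6(1), it follows that
$$\|\theta_n\|_{L^2}\asymp\|\theta_n\|_{L^4}\asymp|v|,$$
and that the vectors $\theta_n/\|\theta_n\|$ lie in a fixed compact set.

*Step 1: bounded sets.* If $v_n\to v$, then $\theta_n(v_n)$ converges in $L^2$. The standard expansion of the log likelihood (van der Vaart, 1998, Lemma 25.14) shows that $L_n(v_n)$ converges in law to
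$$L(v)=\exp\{\xi\cdot I_\bullet^{1/2}h-\tfrac12h\cdot I_\bullet h+\zeta(B_ch_2+t)-\tfrac12\|B_ch_2+t\|^2\},$$
jointly for finitely many such sequences.

Let $\chi\ge0$ be continuous with compact support and $\int\chi\,d\mu>0$. Approximate $\int\chi L_nd\mu_n$ by a Monte Carlo average over $J$ independent points drawn from the normalization of $\chi\mu_n$. Since $EL_n^2\le e^{\|\theta_n\|^2}$, the mean square error is $O(1/J)$ uniformly in $n$. The same holds for $L$ and $\mu$. For fixed $J$, the averages converge in law. Hence $\int\chi L_nd\mu_n\to\int\chi L\,d\mu$ in law.

*Step 2: the remaining region.* By compactness, there are finitely many pairs $f_l=(f_l',f_l'')$ of bounded mean-zero functions such that $\max_l\langle f_l,\theta_n\rangle\ge\|\theta_n\|/2$ for all $u$ and $n$. Let
$$\Lambda_n=\max_l\Big\{n^{-1/2}\sum f_l'+(\alpha n)^{-1/2}\sum f_l''\Big\},$$
where the sums run over the initial and the additional data, respectively. Under the parameter $u$, the $l$th term has mean $\langle f_l,\theta_n(u)\rangle$. Hoeffding's inequality gives, for $T\ge1$,
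$$P(\Lambda_n>T)\le Me^{-T^2/M},$$
$$E[L_n(u);\Lambda_n\le T]=P_u(\Lambda_n\le T)\le e^{-\|\theta_n\|^2/M}\quad\text{if }\|\theta_n\|\ge4T.$$

By the growth bound on $\mu_n$, the integral $\int_{|v|>R}L_nd\mu_n$ tends to zero in probability as $R\to\infty$, uniformly in $n$. We also obtain $E[Z_n^\bullet;\Lambda_n\le T]\le MT^{d+2\lambda}$, and hence
$$P(\ln Z_n^\bullet>T)\le Me^{-T^2/M}+MT^{d+2\lambda}e^{-T}.$$
Thus $Z_n^\bullet$ converges in law to $Z^\bullet=\int L\,d\mu\in(0,\infty)$, and the positive part of $\ln Z_n^\bullet$ is uniformly integrable.

*Step 3: the negative part.* The inequalities $r/(1+r)\le\ln(1+r)\le r$, together with (A2) and the Cauchy-Schwarz inequality, give
$$|E\ln(1+r)|+E\ln^2(1+r)\le M\|r\|_{L^4}^2.$$
The same holds for $r_\bullet$. Hence $E(\ln L_n)^2\le M$ on $\{|v|<1\}$. The $\mu_n$-measure of this set is bounded below for large $n$. Jensen's inequality on this set shows that the negative part of $\ln Z_n^\bullet$ is bounded in $L^2$. Therefore $E\ln Z_n^\bullet\to E\ln Z^\bullet$, and the limit is finite.

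*Step 4: integration over $h_1$.* Let $I_\bullet'$ be the Schur complement of the $w_1$-block in $I_\bullet$. Thus $I_{XY}'=\tilde K^{-1}$ and $I_X'=\tilde L^{-1}$. Completing the square in $h_1$ gives
$$-E\ln Z^\bullet=\tfrac12\ln\det I_\bullet+G(I_\bullet')+\text{const},$$
where the constant does not depend on $\bullet$. Subtracting the two cases proves the claim. The same calculation with $r\equiv0$ gives Theorem 1 under our assumptions. **(End of Proof)**

## 4 Harmful Additional Data Sets

In this section, we bound $\Delta$ and show that the bounds are sharp.

### 4.1 Definition of a Harmful Data Set and Bounds on the Harm

**Definition 8 (Harmful data set).** The additional data set is *harmful* if $\Delta>0$. When $D_0>0$, its *degradation factor* is
$$\lim_{n\to\infty}\frac{D_a(n)}{D(n)}=1+\frac{\Delta}{D_0}.$$

**Theorem 9.** *For every additional model,*
$$\Delta\le\frac\kappa2\ln\rho.$$
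*In particular, an interior model for which $\partial_cr_0$ has constant rank near $C_0$ is never harmful, whether or not it is identifiable.*

For an identifiable model, let $A_{22},A_{23},A_{32},A_{33}$ be the blocks of the Fisher information matrix of $p_a$ at $(w_2^*,c^*)$. Put $A=A_{22}-A_{23}A_{33}^+A_{32}$ in the interior case, where $+$ denotes the pseudoinverse, and put $A=A_{22}$ otherwise. Define
$$\Gamma=(\mathrm{Id}+\alpha A\tilde L)(\mathrm{Id}+\alpha A\tilde K)^{-1}.$$

**Theorem 10.** *For an identifiable model, the eigenvalues of $\Gamma$ satisfy $\rho\ge\gamma_1\ge\dots\ge\gamma_{d_2}\ge1$, and*
$$\Delta=\mathcal P-\frac12\sum_{i=1}^{d_2}\ln\gamma_i,\qquad0\le\mathcal P\le\frac\kappa2\ln\gamma_1.\tag{4}$$
*Consequently, $\Delta\le\frac12(\kappa-1)_+\ln\rho$. In particular, an identifiable interior model is never harmful if the kernel of $A_{33}$ has dimension at most two.*

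Regular models have $\kappa=0$ and attain the lower bound in (4). The next theorem shows that the upper bound is attained as well.

**Theorem 11.** *Fix any clustering model, any $\alpha>0$ and any $d_3\ge1$.*

1. *In Example 4, for every $p_0$ there is a direction $e$ such that $\mathcal P=\frac\kappa2\ln\gamma_1$ for every prior.*
2. *The supremum of $\Delta$ over identifiable interior models is $\frac14(d_3-2)_+\ln\rho$. Over all identifiable models, it is $\frac12(d_3-1)\ln\rho$.*
3. *If $\rho>1$, Example 5 is harmful for a suitable $\beta$ and a suitable prior.*

The upper bounds in the following corollary come from Theorems 9 and 10, Lemma 3 and (1). The lower bounds come from Theorem 11(2) with $d=1$, for example with two known overlapping components and an unknown mixing ratio.

**Corollary 12.** *For $d_3\ge1$, the supremum of the degradation factor over all clustering models with $D_0>0$ and all additional models of the given type is as follows.*

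| | Identifiable | Arbitrary $C_0$ |
|---|---|---|
| Interior | $\max\{1,d_3/2\}$ | between $\max\{1,d_3/2\}$ and $1+d_3/2$ |
| Boundary allowed | $d_3$ | between $d_3$ and $1+d_3$ |

### 4.2 Three Lemmas on the Gaussian Limit

A measure $\mu\neq0$ on a Euclidean space is *tempered* if the measure of the ball of radius $R$ grows at most polynomially in $R$. It is *$j$-flat* if it is a $\sigma$-finite mixture of Lebesgue measures on affine subspaces of dimension at least $j$.

For a tempered measure $\mu$, a positive definite matrix $Q$ and a standard normal vector $\xi$, put
$$Z(\xi)=\int e^{\xi\cdot Q^{1/2}\theta-\frac12\theta\cdot Q\theta}\mu(d\theta),\qquad\Phi_\mu(Q)=-E\ln Z(\xi).$$
Let $\langle\cdot\rangle$ be the average under the normalized integrand, which is the posterior, and let $\bar\theta=\langle\theta\rangle$.

Restricting the integral to a ball gives $Z(\xi)\ge e^{-M(1+|\xi|)}$. It follows that $\ln\langle e^{\theta\cdot Q\theta/4}\rangle\le M(1+|\xi|^2)$. Hence $|\ln Z|$ and all posterior moments grow at most polynomially in $\xi$, locally uniformly in $Q$. This justifies the differentiations in the next lemma.

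The first part of that lemma is a matrix form of the relation between divergence and quadratic risk (Brown et al., 2008; Verdú, 2010). The second part is the Gaussian form of Watanabe's formula for the generalization error.

**Lemma 13.** *Along a smooth path of positive definite matrices,*
$$\dot\Phi_\mu=\tfrac12E[\bar\theta\cdot\dot Q\bar\theta].$$
*In particular, $\Phi_\mu$ is nondecreasing in $Q$. If $\mu$ is homogeneous of degree $\ell$, then $\Phi_\mu(aQ)=\Phi_\mu(Q)+\frac\ell2\ln a$ and $E[\bar\theta\cdot Q\bar\theta]=\ell$.*

**Proof of Lemma 13:** Let $R=Q^{1/2}$. Then
$$\dot\Phi_\mu=\tfrac12E\langle\theta\cdot\dot Q\theta\rangle-E[\xi\cdot\dot R\bar\theta].$$
We have $R\theta\cdot\dot R\theta=\frac12\theta\cdot\dot Q\theta$. Gaussian integration by parts therefore gives
$$E[\xi\cdot\dot R\bar\theta]=\tfrac12E[\langle\theta\cdot\dot Q\theta\rangle-\bar\theta\cdot\dot Q\bar\theta],$$
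which proves the first formula. The scaling relation is a change of variables, and its derivative at $a=1$ gives the last identity. **(End of Proof)**

The next lemma is the main tool. It does not require homogeneity or symmetry.

**Lemma 14.** *Let $\mu$ be tempered and $j$-flat, and let $Q=\mathrm{Id}$. Then*
$$E|\bar\theta|^2\ge j.$$
*More generally, for every subspace $Y$, the component of $\bar\theta$ orthogonal to $Y$ satisfies $E|\bar\theta_{Y^\perp}|^2\ge j-\dim Y$.*

**Proof of Lemma 14:** Index the affine subspaces of the mixture by $\omega$, and write them as $t_\omega+V_\omega$. Draw $\xi$ from the standard normal density $\phi$, and then draw $(\omega,\theta)$ from the posterior. With respect to the mixture measure and $d\xi$, the joint density is $\phi(\xi-\theta)/Z(\xi)$. Under this joint law, $E|\bar\theta|^2=E[\theta\cdot\bar\theta]$. Define
$$f(\theta)=\int\frac{\phi(\xi-\theta)}{Z(\xi)}d\xi,\qquad\psi_\omega(a)=\int_{V_\omega}f(at_\omega+v)dv\quad(a\in\mathbb R).$$

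The function $\ln Z$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f$ and $\psi_\omega$ are log-concave. They are also positive. The value $\psi_\omega(1)$ is the marginal density of $\omega$, and so it is finite for almost every $\omega$. We fix such an $\omega$ and omit it from the notation.

We first check that $\psi$ is finite and can be differentiated under the integral sign. The function $v\mapsto f(t+v)$ is log-concave and integrable on $V$, so it decays exponentially. Log-concavity gives
$$f(t+x+v)\le\frac{f(t+v/2)^2}{f(t-x)},$$
so the decay is locally uniform in the shift $x$. For a unit vector $e$, the inequality $|y|\le\exp(y)+\exp(-y)$ gives
$$|e\cdot\nabla f(\theta)|\le2\{f(\theta+e)+f(\theta-e)\}.$$
Thus $\nabla f$ decays in the same way.

Since $\nabla\ln Z=\bar\theta$, we have
$$\nabla f(\theta)=-\int\frac{\phi(\xi-\theta)}{Z(\xi)}\bar\theta(\xi)d\xi.$$
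Differentiating the identity $\int_Vf(a(t+v))dv=a^{-\dim V}\psi(a)$ at $a=1$ now yields
$$E[\theta\cdot\bar\theta\mid\omega]=\dim V-\frac{\psi'(1)}{\psi(1)}.\tag{5}$$

We compare the affine subspace with its reflection through the origin. By the concavity of $\ln\psi$,
$$-\frac{\psi'(1)}{\psi(1)}\ge\frac12\ln\frac{\psi(-1)}{\psi(1)}.$$
Changing the signs of $\xi$ and $v$ in the integral for $\psi(-1)$ shows that
$$\frac{\psi(-1)}{\psi(1)}=E\Big[\frac{Z(\xi)}{Z(-\xi)}\,\Big|\,\omega\Big].$$
By (5) and Jensen's inequality,
$$E[\theta\cdot\bar\theta\mid\omega]\ge j+\tfrac12E[\ln Z(\xi)-\ln Z(-\xi)\mid\omega].$$
We average over $\omega$. The last term then vanishes, because the marginal law of $\xi$ is symmetric. This proves the first claim.

For the second claim, fix the component $\xi_Y$. Let $\mu'$ be the projection onto $Y^\perp$ of the measure $e^{\xi_Y\cdot\theta_Y-|\theta_Y|^2/2}\mu(d\theta)$. It is tempered, and $\bar\theta_{Y^\perp}$ is its posterior mean given $\xi_{Y^\perp}$.

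Slice each $t_\omega+V_\omega$ into translates of $V_\omega\cap Y^\perp$. On each slice the weight is constant and the projection is a translation. Hence $\mu'$ is $(j-\dim Y)$-flat. We apply the first claim to $\mu'$ and average over $\xi_Y$. **(End of Proof)**

The last lemma reduces (3) to finite dimension. Let $\Pi_N$ be increasing orthogonal projections of finite rank that tend to the identity on $H$. Define $\pi_N$ and $G_N$ by replacing $t$ and $B_c$ with $\Pi_Nt$ and $\Pi_NB_c$.

**Lemma 15.** *For large $N$, the measure $\pi_N$ is tempered, $(d_2+k)$-flat, and homogeneous of degree $d_2+k+\kappa$. Moreover,*
$$G_N(\tilde K^{-1})-G_N(\tilde L^{-1})\to\Delta.$$

**Proof of Lemma 15:** Since $U$ is compact, $\|\Pi_Nt\|\ge\|t\|/2$ on the support of $\nu$ for all $N\ge N_0$. Hence $\pi_N$ is finite on bounded sets. It is homogeneous of degree $d_2+2\lambda=d_2+k+\kappa$, and so it is tempered.

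Disintegrate $\nu$ over $c$ into measures $\nu_c$. Let $T_c$ be the range of $\partial_cr_0(c)$ in the interior case, and let $T_c=\{0\}$ otherwise. By Lemma 6(3), applied to a countable dense set of vectors, almost every $\nu_c$ is invariant under translations by $T_c$. Its contribution to $\pi_N$ is therefore invariant under the subspace
$$\{(h,\Pi_N(B_ch+t)):h\in\mathbb R^{d_2},\ t\in T_c\}.$$
By the compactness of $C_0$, this subspace has dimension at least $d_2+k$ for all $c\in C_0$ when $N$ is large. A locally finite measure that is invariant under a subspace is a mixture of Lebesgue measures on its translates. This proves flatness.

Fix $I\in\{\tilde K^{-1},\tilde L^{-1}\}$, and let $Z$ and $Z_N$ be the integrals in $G(I)$ and $G_N(I)$. Then $Z_N$ is the conditional expectation of $Z$ given $\xi$ and the restriction of $\zeta$ to the range of $\Pi_N$. Jensen's inequality gives $E\ln Z_N\ge E\ln Z$.

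The martingale $x_N=Z_N/Z_{N_0}$ has mean one and converges almost surely to $Z/Z_{N_0}$, which also has mean one. Fatou's lemma for $x_N-\ln x_N\geq0$ gives $\limsup E\ln Z_N\le E\ln Z$. Thus $G_N(I)\to G(I)$. **(End of Proof)**

### 4.3 Proof of Theorem 9

Fix a large $N$, and put $j=d_2+k$. For a positive definite $I$, consider the image of $\pi_N$ under $(h,\eta)\mapsto\theta=(I^{1/2}h,\eta)$. It is $j$-flat and homogeneous of degree $j+\kappa$. Let $\Sigma=E[\bar\theta\bar\theta^\top]$ for this measure, with $Q=\mathrm{Id}$.

Lemma 13 gives $\operatorname{tr}\Sigma=j+\kappa$. By Lemma 14, every subspace $Y$ then satisfies
$$E|\bar\theta_Y|^2\le\dim Y+\kappa.$$
Take for $Y$ the span of the eigenvectors of $\Sigma$ with eigenvalues greater than one. We obtain
$$\operatorname{tr}(\Sigma-\mathrm{Id})_+\le\kappa,\tag{6}$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

Now let $I_s=(1-s)\tilde L^{-1}+s\tilde K^{-1}$ for $0\le s\le1$, and write $\Sigma_s$ for the corresponding matrix $\Sigma$. Let $R_s$ be the matrix $I_s^{-1/2}\dot I_sI_s^{-1/2}$, extended by zero to the $\eta$-coordinates. It is positive semidefinite, with largest eigenvalue $(\rho-1)/(1+s(\rho-1))$. By Lemma 13 and (6),
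$$\frac d{ds}G_N(I_s)=\frac12\operatorname{tr}[(\Sigma_s-\mathrm{Id})R_s]\le\frac\kappa2\cdot\frac{\rho-1}{1+s(\rho-1)}.$$
The right-hand side integrates to $\frac\kappa2\ln\rho$. Lemma 15 gives the bound on $\Delta$, and Lemma 3 gives the statement on constant rank. **(End of Proof)**

### 4.4 Proof of Theorem 10

Let $T=T_{c^*}$, which has dimension $k$. Choose $\Pi_N$ so that its range contains $T$ and the range of $B_{c^*}$.

The projected measure $\nu$ is the product of Lebesgue measure on $T$ and a measure $\nu'$ on the orthogonal complement of $T$ in the range of $\Pi_N$. The measure $\nu'$ is homogeneous of degree $\kappa$. Integration along $T$ contributes to $G_N$ a constant that does not depend on $I$. It also replaces $B_{c^*}$ with its component $B$ orthogonal to $T$. The Fisher information matrix is the Gram matrix of the derivatives of $r$, so $B^\top B=\alpha A$.

Put $S(I)=\mathrm{Id}+BI^{-1}B^\top$. For fixed $t$, the vector $(I^{1/2}h,Bh+t)$ runs over a translate of the subspace $V=\{(I^{1/2}h,Bh)\}$. The Jacobian of this parametrization is
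$$\det(I+B^\top B)^{1/2}=\{\det I\,\det S(I)\}^{1/2}.$$
The component of the vector orthogonal to $V$ is linear in $t$, and its squared length is
$$\min_h\{h\cdot Ih+|Bh+t|^2\}=t\cdot S(I)^{-1}t.$$
Integrating along $V$ in (3), we obtain
$$G_N(I)=\tfrac12\ln\det S(I)+\Phi_{\nu'}(S(I)^{-1})+\text{const}.\tag{7}$$

Let $S_K=\mathrm{Id}+B\tilde KB^\top$ and $S_L=\mathrm{Id}+B\tilde LB^\top$. Then $S_K\preceq S_L\preceq\rho S_K$, and
$$S_LS_K^{-1}-\mathrm{Id}=B(\tilde L-\tilde K)(\mathrm{Id}+\alpha A\tilde K)^{-1}B^\top.$$
Moving $B^\top$ to the front turns the right-hand side into $\Gamma-\mathrm{Id}$. Thus $S_LS_K^{-1}$ and $\Gamma$ have the same eigenvalues apart from those equal to one. In particular, $1\le\gamma_i\le\rho$. By (7),
$$G_N(\tilde K^{-1})-G_N(\tilde L^{-1})=\Phi_{\nu'}(S_K^{-1})-\Phi_{\nu'}(S_L^{-1})-\frac12\sum_i\ln\gamma_i.\tag{8}$$

We have $S_L^{-1}\preceq S_K^{-1}\preceq\gamma_1S_L^{-1}$. By Lemma 13, the difference of the two values of $\Phi_{\nu'}$ lies between $0$ and $\frac\kappa2\ln\gamma_1$. Letting $N\to\infty$ proves (4).

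It follows that $\Delta\le\frac12(\kappa-1)\ln\gamma_1\le\frac12(\kappa-1)_+\ln\rho$. Finally, an interior model with $d_3-k\le2$ has $\kappa\le1$ by Lemma 3. **(End of Proof)**

### 4.5 Proof of Theorem 11

*Part 1.* In Example 4, we have $\sqrt\alpha\,r_0(c)=\tau(c)Be+O(\tau(c)^2)$. The volume of $\{\tau\le\epsilon\}$ is proportional to $\epsilon^\kappa$ for small $\epsilon$. Hence $\nu'$ is proportional to the image of $s^{\kappa-1}ds$ on $(0,\infty)$ under $s\mapsto sBe$. A change of variables gives
$$\Phi_{\nu'}(Q)=\frac\kappa2\ln(Be\cdot QBe)+\text{const}.$$
By (8),
$$\mathcal P=\frac\kappa2\ln\frac{Be\cdot S_K^{-1}Be}{Be\cdot S_L^{-1}Be}.$$
Both $S_K$ and $S_L$ preserve the range of $B$ and act as the identity on its orthogonal complement. The maximum of the quotient over $e$ is therefore $\gamma_1$.

*Part 2.* The upper bounds follow from Theorem 10 and Lemma 3. For the lower bounds, let $g$ attain $\rho$, and take $p_0(z|w_2)=\mathcal N(z|\beta g\cdot w_2,1)$ in Example 4. Then $A=\beta^2gg^\top$ and $\gamma_i=1$ for $i\ge2$. Part 1 gives
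$$\Delta=\frac{\kappa-1}2\ln\frac{1+\alpha\beta^2\,g\cdot\tilde Lg}{1+\alpha\beta^2\,g\cdot\tilde Kg},\tag{9}$$
with $\kappa=d_3/2$ in version (a) and $\kappa=d_3$ in version (b). We let $\beta\to\infty$ if $\kappa>1$, and $\beta\to0$ otherwise.

*Part 3.* Choose a prior with $\varphi(w^*,1)=\epsilon\varphi(w^*,0)$. In Example 5, all the limiting vectors are multiples of the function $z\in H$, so we may identify them with real numbers and $\zeta$ with a standard normal variable. We have
$$\nu\propto(\delta_0+\epsilon\delta_1)\otimes t^{-1/2}dt\quad(t>0),\qquad B_0=0,\qquad B_1h=\sqrt\alpha\,\beta\,g\cdot h.$$

Define
$$Z_0(\zeta)=\int_0^\infty e^{\zeta t-t^2/2}t^{-1/2}dt,\qquad Z_I=E_h\int_0^\infty e^{\zeta(B_1h+t)-(B_1h+t)^2/2}t^{-1/2}dt,$$
where $E_h$ is the average over $h\sim\mathcal N(I^{-1/2}\xi,I^{-1})$. Then (3) becomes
$$G(I)=\text{const}-E\ln(1+\epsilon Z_I/Z_0).$$
By monotone convergence, $\epsilon^{-1}E\ln(1+\epsilon Z_I/Z_0)$ tends to $E[Z_I/Z_0]$ as $\epsilon\downarrow0$.

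The marginal law of $h$ is $\mathcal N(0,2I^{-1})$. Shifting $\zeta$ by $B_1h+t$, we find
$$E[Z_I/Z_0]=\Psi(2\alpha\beta^2g\cdot I^{-1}g),\qquad\Psi(x)=\int_0^\infty E\Big[\frac1{Z_0(t+\sqrt{1+x}\,\zeta)}\Big]t^{-1/2}dt.$$

Restricting the integral for $Z_0$ to $[1,2]$ gives $1/Z_0(y)\le M(e^{-y}+e^{-2y})$, so $\Psi$ is finite. Since $Z_0$ is increasing, the region $\zeta\le-1$, $t\le\sqrt{1+x}$ gives $\Psi(x)\ge(1+x)^{1/4}/M$. Thus $\Psi(x)\to\infty$, and some $x\in\{1,\rho,\rho^2,\dots\}$ satisfies $\Psi(\rho x)>\Psi(x)$.

Choose $\beta$ so that $2\alpha\beta^2g\cdot\tilde Kg=x$. Theorem 7 gives
$$\Delta=\epsilon\{\Psi(\rho x)-\Psi(x)\}+o(\epsilon),$$
which is positive for small $\epsilon$. **(End of Proof)**

## 5 Discussion

We first interpret the penalty and then compare the results with earlier work.

### 5.1 Interpretation of the Bounds

Equation (4) separates the two sides of the trade-off. The gain is a sum over all shared directions. A regular private parameter reduces $A$, and with it the gain, but it creates no penalty. A degenerate direction costs at most $\frac14\ln\gamma_1$ at an interior point, and each private parameter costs at most $\frac12\ln\gamma_1$ on the boundary.

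In Example 4, most of the prior volume near $c^*$ corresponds to a positive drift. The posterior overestimates the drift and compensates by moving $w_2$ in the opposite direction. By Theorem 11(1), even labeled data from the very distribution being clustered can be harmful in this way. With a suitable direction $e$, version (a) is harmful for every positive continuous prior once $d_3>2d_2$ and $\gamma_1>1$. Equation (9) also shows that the harm can increase with the amount of additional data.

The effect is not confined to singular true parameters. Take the clustering model with two known overlapping components, and let $W$ be a closed interval of mixing ratios inside $(0,1)$. Let $z$ be normal with identity covariance and mean
$$\big(\beta(w+|c|^2),c_1^3,\dots,c_{d_3}^3\big).$$
This parametrization is one-to-one, and its Fisher information matrix is positive definite whenever all $c_i^*\ne0$. At $c^*=0$, the cubic terms do not change $\nu$, so (9) holds with $\kappa=d_3/2$.

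For fixed $n$, $D_a(n)$ is the expectation of a bounded function of the data, and so it is continuous in $c^*$. Hence, for large $\beta$ and every sufficiently large $n$, there is a regular true parameter at which $D_a(n)/D(n)$ is close to $d_3/2$. For $d_3\ge3$, the expansion for regular models therefore cannot hold uniformly in the true parameter.

### 5.2 Comparison with Former Studies

For regular models, Theorem 10 reduces to the main formula of Yamazaki (2017), and $\prod_i\gamma_i$ is the limit of his selection criterion. Since every $\gamma_i\ge1$, the case of degradation described there does not occur. Theorem 10 extends this absence of harm to two degenerate directions, and Theorem 11 shows that it extends no further.

Yamazaki (2016) treats redundant clustering models without additional data, where the error has order $(\ln n)/n$. Wu et al. (2023) analyze Bayesian transfer learning for prediction and trace negative transfer to an unsuitable prior on the relation between the tasks. In Example 4, the harm is the same for every positive continuous prior. Nakamura and Matsugu (2026) study the first-order response of a singular posterior to additional data, rather than the error after using them. Chakraborty and Nandy (2026) give thresholds for consistent transfer clustering in high-dimensional Gaussian mixtures. These studies do not address the worst-case harm as a function of the number of private parameters.

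The mechanisms in Example 4 have classical relatives. Stein (1959) observed that a flat prior on a vector biases inference on its squared norm. For restricted normal means, Hartigan (2004) showed that the uniform prior on a convex set does not increase the total risk, while Kubokawa (2012) showed that it can increase the risk for a linear combination. Hartigan's result is an upper bound for a single convex set, whereas Lemma 14 is a lower bound for arbitrary mixtures of affine subspaces. We are not aware of an earlier statement of that lemma.

Two questions remain open. We have not determined the exact constants in the last column of Corollary 12; Theorem 11(3) shows that the interior one exceeds its identifiable counterpart when $d_3=1$. Also, our bounds rely on (A1) and do not cover a redundant clustering model.

## 6 Conclusion

We quantified the cost of the parameters that a joint model introduces in order to accept additional data. For identifiable additional models, the largest degradation factor is exactly $\max\{1,d_3/2\}$ at interior points and $d_3$ on the boundary. Arbitrary analytic sets of true private parameters raise these values by at most one. The bounds do not depend on the number of clusters, the number of shared parameters, or the ratio of the sizes of the two data sets.

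## References

Brown, L. D., George, E. I., and Xu, X. (2008). Admissible predictive density estimation. *Annals of Statistics*, 36, 1156–1170.

Chakraborty, A. and Nandy, S. (2026). Transfer learning in high-dimensional clustering: Minimax thresholds and applications in single-cell data. arXiv:2607.25031.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statistics & Probability Letters*, 67, 285–288.

Kubokawa, T. (2012). Minimax estimation of linear combinations of restricted location parameters. *IMS Collections*, 8, 24–41.

Nakamura, F. and Matsugu, S. (2026). Measuring the influence of additional data: Asymptotics of posterior loss covariance and variance in singular models. arXiv:2612.32978.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, 335–343.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Annals of Mathematical Statistics*, 30, 877–880.

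van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56, 3712–3720.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wu, X., Manton, J. H., Aickelin, U., and Zhu, J. (2023). A Bayesian approach to (online) transfer learning: Theory and algorithms. *Artificial Intelligence*, 324, 103991.

Yamazaki, K. (2014). Asymptotic accuracy of distribution-based estimation of latent variables. *Journal of Machine Learning Research*, 15.

Yamazaki, K. (2016). Asymptotic accuracy of Bayes estimation for latent variables with redundancy. *Machine Learning*, 102, 1–28. arXiv:1205.3234.

Yamazaki, K. (2017). Effects of additional data on Bayesian clustering. *Neural Networks*, 94, 86–95. arXiv:1607.03574.
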